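# Exact and nearly exact normal laws for randomized two-sample statistics with binary and time-to-event outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bofill Roig and Gómez Melis combine a difference of proportions with a weighted Kaplan–Meier statistic and show that the result is asymptotically normal. We prove a finite-sample version of their theorem. When survival is compared from time zero, we construct a randomized modification of the vector of statistics whose null law, given an estimated covariance matrix, is exactly normal with that covariance. This holds for all sample sizes under independent censoring, even if the groups differ in their censoring and in the association between the outcomes. It also holds for the components of one outcome when only that outcome's null hypothesis is true. If follow-up to the horizon has positive probability and the weights converge, the modification is asymptotically negligible under the global null and contiguous alternatives. When the survival comparison starts after time zero, or the binary outcome is censored, exactness is incompatible with this asymptotic equivalence. For the usual weights, a uniform error $e^{-b_n}$ is then attainable if and only if $b_n=o(n)$. We also obtain a coherent and consonant multiple test with finite-sample familywise error control. Our power results are asymptotic only.

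## 1. Introduction

Clinical trials often record both a short-term response and a survival time. A joint test of the two outcomes must account for their association. This is unknown, and it may differ between the groups even when treatment changes neither marginal distribution. The same is true of the censoring law.

Bofill Roig and Gómez Melis (2020) introduced the $\mathcal L$-class for this problem. Following Pocock, Geller and Tsiatis (1987), they add a standardized difference of proportions to a standardized statistic of Pepe and Fleming (1989). Their main result, Theorem 3.2, is a normal limit under the null hypothesis. Their Theorems 3.3–3.5 treat local alternatives and studentization. They leave open a consonant testing procedure and censoring of the binary outcome. Other joint methods, such as those of Pipper, Ritz and Bisgaard (2012) and Soerensen et al. (2026), also rest on a normal limit with an estimated covariance.

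Several finite-sample guarantees are known. Studentized permutation tests are exact for exchangeable groups and asymptotically valid otherwise (Neuhaus, 1993; Chung and Romano, 2016; Ditzhaus, Yu and Xu, 2023). Test martingales give valid tests for a single survival outcome (ter Schure et al., 2024; arXiv:2612.12826). For the mean of one bounded variable, Romano and Wolf (2000) and Martinez-Taboada and Ramdas (2026) combine finite-sample validity with Gaussian efficiency. The randomized test in arXiv:2612.40567 has exact size in that problem and agrees asymptotically with the $z$-test.

These results do not determine a joint null law here. The groups need not be exchangeable, and two separately exact statistics still have an unknown dependence. Nor can one condition on the responses and use a log-rank martingale, because the hazards given response may differ between the groups under the null.

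We show that, after an asymptotically negligible randomized modification, the multivariate normal law with *estimated* covariance can be made exact, provided that survival is compared from time zero and the response is observed. For a later origin or a censored response, we determine the best possible uniform error on the exponential scale. To our knowledge, both results are new.

The construction adapts the hedging proof of the central limit theorem (Shafer and Vovk, 2001), with realized quadratic variation as the clock (Bick, 1995). We apply it to a whole density, so that the updates resemble the linear tilts of Chen and Eldan (2022). The lower bound views the power function analytically, as do Linnik (1968) and McCormack (2025).

Section 2 defines the statistics and Section 3 states their properties. Section 4 treats several weights at once, Section 5 comments on implementation, and Section 6 is a discussion. All proofs are in the Supplementary Material at the end.

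## 2. A randomized class of binary and survival test statistics

### 2.1. Hypotheses and the $\mathcal L$-class

Consider independent groups $i=0,1$ of sizes $n^{(i)}$, and put $n=n^{(0)}+n^{(1)}$ and $c_n=(n^{(0)}n^{(1)}/n)^{1/2}$. Group $i$ consists of i.i.d. triples $(X_{ij},T_{ij},C_{ij})$. Here $X_{ij}\in\{0,1\}$ records a response before time $\tau_b$, $T_{ij}>0$ is the survival time, and $C_{ij}$ is a censoring time independent of $T_{ij}$. We observe $X_{ij}$, $R_{ij}=T_{ij}\wedge C_{ij}$ and $\delta_{ij}=\mathbf 1\{T_{ij}\le C_{ij}\}$.

Let $\mathcal P$ be the set of all such pairs of laws. Ties are allowed, and $X$ may depend on $(T,C)$ in any way. Write $p^{(i)}=EX_{ij}$ and $y^{(i)}(t)=P(R_{ij}\ge t)$. Let $S^{(i)}$ and $\Lambda^{(i)}$ be the survival function and cumulative hazard of $T_{ij}$. For $0\le\tau_0<\tau$, the hypotheses are
$$
H_b:\ p^{(0)}=p^{(1)},\qquad H_s:\ S^{(0)}=S^{(1)}\text{ on }[\tau_0,\tau),\qquad H_0=H_b\cap H_s .
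$$

Let $\hat p^{(i)}$ be the sample proportion and $\hat S^{(i)}$ the Kaplan–Meier estimator, held constant after the last observation. Given nonnegative, integrable, possibly data-dependent weights $\hat Q_1,\dots,\hat Q_q$, set $d=q+1$ and
$$
U_n=c_n\left(\hat p^{(1)}-\hat p^{(0)},\ \Big(\int_{\tau_0}^{\tau}\hat Q_r\,(\hat S^{(1)}-\hat S^{(0)})\,dt\Big)_{r\le q}\right)\in\mathbb R^d .
$$

For $q=1$, take $\omega_b,\omega_s>0$ with sum one. For a vector $u=(u_b,u_s)$ and a covariance matrix $\Sigma$ with entries $\sigma_b^2,\sigma_s^2,\sigma_{bs}$, define
$$
Z^\omega(u,\Sigma)=\frac{\omega_bu_b/\sigma_b+\omega_su_s/\sigma_s}{\{\omega_b^2+\omega_s^2+2\omega_b\omega_s\sigma_{bs}/(\sigma_b\sigma_s)\}^{1/2}}. \tag{1}
$$
The standardized $\mathcal L$-statistic is $Z_n^\omega=Z^\omega(U_n,\hat\Sigma_n)$, where $\hat\Sigma_n$ is any consistent estimator of the limiting null covariance of $U_n$.

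We now construct a replacement $(U_n^*,\tilde\Sigma_n)$ for $(U_n,\hat\Sigma_n)$. The *default output* is $\tilde\Sigma_n=\mathrm{Id}$ together with an independent draw $U_n^*\sim N(0,\mathrm{Id})$.

### 2.2. Block contrasts

Choose $\eta=\eta_n\to0$ with $\eta_n\ge n^{-1/8}$, and put
$$
\ell^{(i)}=\lfloor\eta n^{(i)}\rfloor,\quad B=\lceil\eta^3n\rceil,\quad B_0=\lceil\eta B\rceil+1,\quad m^{(i)}=\Big\lfloor\frac{n^{(i)}-2\ell^{(i)}}{B+B_0}\Big\rfloor .
$$
Independently of the data, split group $i$ into a *pilot* of size $\ell^{(i)}$, a *reserve* of the same size, and $B+B_0$ *blocks* of size $m^{(i)}$. Discard any remainder. If one of these sizes is less than one, return the default output.

Let $\tilde Q_r$ and $\tilde S^{(i)}$ be the weights and Kaplan–Meier estimators computed from the pilots. From the $k$th pair of blocks we form a survival contrast $A_{rk}$ in one of two ways.

**Hazard contrasts, for $\tau_0=0$.** Let $\bar N_k^{(i)}$ and $\bar Y_k^{(i)}$ be the event-counting and at-risk processes of the block, and let $J_k=\mathbf 1\{\bar Y_k^{(0)}\bar Y_k^{(1)}>0\}$. With $0/0=0$, set
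$$
A_{rk}=\int_{[0,\tau)}\tilde K_rJ_k\left(\frac{d\bar N_k^{(0)}}{\bar Y_k^{(0)}}-\frac{d\bar N_k^{(1)}}{\bar Y_k^{(1)}}\right),\qquad
\tilde K_r(t)=\frac{\tilde S^{(0)}(t-)}{\tilde S^{(1)}(t)}\int_t^\tau\tilde Q_r\tilde S^{(1)}\,du . \tag{2}
$$

**Completed Kaplan–Meier contrasts, for any $\tau_0$.** Return the default output unless, in each group, at least $2\eta\ell^{(i)}$ pilot subjects and at least $B+B_0$ reserve subjects have $R\ge\tau$. Cut each reserve into consecutive segments, each ending at its first subject with $R\ge\tau$. Assign segment $k$ to block $k$.

Let $v$ be the largest observed time in the block. If $v\ge\tau$, put $T^*=\tau$. Otherwise read the segment in order:

- skip a subject with $R\le v$;
- if $v<R<\tau$ and $\delta=0$, replace $v$ by $R$ and continue;
- in any other case, stop and put $T^*=R\wedge\tau$.

This is a sampling form of redistribution to the right (Efron, 1967). With $\hat S_k^{(i)}$ the Kaplan–Meier estimator of the block, define
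$$
\check S_k^{(i)}(t)=\hat S_k^{(i)}(t)\mathbf 1\{T^*>t\},\qquad A_{rk}=\int_{\tau_0}^\tau\tilde Q_r\,(\check S_k^{(1)}-\check S_k^{(0)})\,dt . \tag{3}
$$

For either type of contrast, let $\bar X_k^{(i)}$ be the block response rate and set
$$
D_k=\frac{c_n}{B}\big(\bar X_k^{(1)}-\bar X_k^{(0)},A_{1k},\dots,A_{qk}\big),\qquad
\gamma=\frac{c_n}{B}\Big\{1+(1+\log n)\sum_r\|\tilde Q_r\|_1\Big\}.
$$
Then $|D_k|\le\gamma$, because $0\le\tilde K_r\le\|\tilde Q_r\|_1$ and a Nelson–Aalen estimator never exceeds $1+\log n$.

### 2.3. From the contrasts to a normal vector

Let $\epsilon=\frac14\{\log(n+1)\}^{-1/4}$ and
$$
\tilde\Sigma_n=B\cdot\big(\text{sample covariance of }D_{B+1},\dots,D_{B+B_0}\big)+\epsilon^{1/2}\,\mathrm{Id}.
$$
For $k\le B$, put $x_k=\tilde\Sigma_n^{-1/2}D_k$. Then $|x_k|\le\rho:=\epsilon^{-1/4}\gamma$.

Write $\varphi_\Gamma$ for the $N(0,\Gamma)$ density, $\varphi=\varphi_{\mathrm{Id}}$ and $\lambda=(1-\epsilon)^{1+d/2}$. For $k=0,1,\dots$, define successively
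$$
W_k=\sum_{l\le k}x_l,\qquad \Gamma_k=(1-\epsilon)\mathrm{Id}-\sum_{l\le k}x_lx_l^\top,\qquad u_k(z)=\varphi_{\Gamma_k}(z-W_k),
$$
$$
f_k=\varphi-\lambda\sum_{l\le k}x_l\cdot\nabla u_{l-1}. \tag{4}
$$
Stop at the first index $k=\nu$ at which one of the following conditions, checked in order, holds:

- (S1) $k=B$;
- (S2) $|W_k|>1/\epsilon$, or $\Gamma_k$ has an eigenvalue below $2\epsilon$;
- (S3) $f_k(z)<\rho|\nabla u_k(z)|$ for some $z$.

The function $f_\nu$ is a probability density by Lemma A.1. Draw $z^*$ from it and return $U_n^*=\tilde\Sigma_n^{1/2}z^*$.

Each update in (4) is linear in the new contrast, which gives exactness. The updates also nearly telescope, which concentrates $f_\nu$ near $W_\nu$.

## 3. Finite and large sample results

### 3.1. Notation and assumptions

The finite-sample statements require only $P\in\mathcal P$. Let $I=I(P)$ be the set of coordinates of $U_n$ whose hypothesis, $H_b$ or $H_s$, is true. Let $\mathcal N\sim N(0,\mathrm{Id})$ be independent of everything else. Define $\mathcal E_n(P)$ as the total variation distance between the laws of
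$$
\big(\tilde\Sigma_n,(U_n^*)_I\big)\quad\text{and}\quad\big(\tilde\Sigma_n,(\tilde\Sigma_n^{1/2}\mathcal N)_I\big).
$$

Limits are taken with $n^{(i)}/n\to\pi^{(i)}\in(0,1)$. We call $P$ *regular* if $y^{(i)}(\tau)>0$ for both groups and there are integrable functions $Q_r$ such that $\|\hat Q_r-Q_r\|_1\to0$ in probability along all such sample sizes. The assumptions of Bofill Roig and Gómez Melis imply regularity: their weights are uniformly bounded in probability and converge in probability at almost every point.

For regular $P$, let $M_{ij}$ be the counting-process martingale of subject $(i,j)$ in the filtration of the survival data alone. For $t<\tau$, put
$$
\zeta_{ij}(t)=-S^{(i)}(t)\int_{[0,t]}\frac{S^{(i)}(u-)}{S^{(i)}(u)\,y^{(i)}(u)}\,dM_{ij}(u),\qquad
\psi_{ij}=\Big(X_{ij}-p^{(i)},\big(\textstyle\int_{\tau_0}^\tau Q_r\zeta_{ij}\,dt\big)_{r\le q}\Big).
$$
The limiting null covariance and the vector of effects are
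$$
\Sigma=\sum_i(1-\pi^{(i)})\operatorname{Cov}(\psi_{i1}),\qquad
\mu=\Big(p^{(1)}-p^{(0)},\big(\textstyle\int_{\tau_0}^\tau Q_r(S^{(1)}-S^{(0)})\,dt\big)_{r\le q}\Big).
$$
We use this expression for $\Sigma$ instead of the closed forms (8)–(9) in the arXiv version of Bofill Roig and Gómez Melis. In particular, their formula (8) omits the variability of $\hat S^{(i)}(\tau_0)$, which matters when $\tau_0>0$.

### 3.2. Exact distribution and consistency

**Theorem 3.1.** *Let $\tau_0=0$ and use the contrasts (2).*

1. *For all sample sizes and all $P\in\mathcal P$, $\mathcal E_n(P)=0$. That is,*
$$
(U_n^*)_I\mid\tilde\Sigma_n\ \sim\ N\big(0,(\tilde\Sigma_n)_{II}\big).
$$
2. *Under any regular $P$ satisfying $H_0$, and under any sequence of alternatives contiguous to it, $U_n^*-U_n\to0$ and $\tilde\Sigma_n\to\Sigma$ in probability.*
3. *Under any regular $P$, $\tilde\Sigma_n=O_P(1)$. Each coordinate of $U_n^*$ whose entry in $\mu$ is positive tends to $+\infty$ in probability.*

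Parts 1 and 2 imply the null limit $U_n\Rightarrow N(0,\Sigma)$, and hence the limit theorem for the $\mathcal L$-class. For the standardized statistic they give the following.

**Corollary 3.2.** *In Theorem 3.1, let $q=1$ and $Z_n^{\omega*}=Z^\omega(U_n^*,\tilde\Sigma_n)$. Then $Z_n^{\omega*}$ is exactly $N(0,1)$ for every sample size and every law satisfying $H_0$. In the setting of part 2, $Z_n^{\omega*}-Z_n^\omega\to0$ in probability if the denominators in (1) are positive at $\Sigma$. The one-sided test is consistent against every regular law outside $H_0$ with $p^{(1)}\ge p^{(0)}$, and with $S^{(1)}\ge S^{(0)}$ and $Q_1>0$ on $[\tau_0,\tau)$.*

### 3.3. A later origin for the survival comparison

When $\tau_0>0$, the hypothesis fixes equality of the curves at $\tau_0$ but leaves their earlier course free. The error can still decay at any subexponential rate.

**Theorem 3.3.** *Let $\tau_0\ge0$ and $0<b_n=o(n)$. Use the contrasts (3), with $\eta_n=\max\{n^{-1/8},(b_n/n)^{1/4}\}$. Put $\ell=\min_i\ell^{(i)}$, and return the default output unless*
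$$
B+B_0\le\eta\ell/2\quad\text{and}\quad 4e^{-\eta^2\ell/2}\le e^{-b_n}. \tag{5}
$$
*Condition (5) holds for all large $n$. For all sample sizes,*
$$
\sup_{P\in\mathcal P}\mathcal E_n(P)\le e^{-b_n},
$$
*and parts 2 and 3 of Theorem 3.1 remain true.*

The next result applies to any construction. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.4.** *Let $\tau_0>0$ and $q=1$. Under $P_*$, let $X,T,C$ be independent in both groups, with $X\sim\mathrm{Bernoulli}(1/2)$ and with $T,C$ exponential of rates $\lambda_T,\lambda_C>0$. Suppose that $P_*$ is regular and $\int Q_1>0$. Let $V_n$ be any, possibly randomized, statistics such that $V_n-Z_n^\omega\to0$ in $P_*$-probability. For fixed $z\in\mathbb R$, put*
$$
\Delta_n=\sup_{P\text{ satisfying }H_0}\big|P(V_n>z)-\{1-\Phi(z)\}\big| .
$$
*Then, for an absolute constant $C_0$,*
$$
\liminf_{n\to\infty}\frac{\log\Delta_n}{n}\ge-C_0\,e^{-(\lambda_T+\lambda_C)\tau_0}.
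$$
*In particular, $\Delta_n>0$ for large $n$. If the assumptions hold for arbitrarily large $\lambda_C$, then $n^{-1}\log\Delta_n\to0$.*

The condition on the weight holds at all exponential laws for nonzero deterministic weights and for the Pepe–Fleming and Fleming–Harrington weights. For these weights and $\tau_0>0$, the two theorems give a sharp answer. Statistics equivalent to $Z_n^\omega$ at every nondegenerate regular null law can have uniform error at most $e^{-b_n}$ **if and only if $b_n=o(n)$**.

### 3.4. A censored binary outcome

Suppose now that $X=\mathbf 1\{T^b<\tau_b\}$, and that the response time $T^b>0$ is right-censored by a time $C^b$ independent of it. The pairs $(T^b,C^b)$ and $(T,C)$ may depend on each other arbitrarily. Use $\hat p^{(i)}=1-\hat S_b^{(i)}(\tau_b-)$, where $\hat S_b^{(i)}$ is the Kaplan–Meier estimator for $T^b$.

Add $P(T^b\wedge C^b\ge\tau_b)>0$, in both groups, to the definition of regularity. The first coordinate of $\psi_{ij}$ becomes $-\zeta^b_{ij}(\tau_b-)$, with $\zeta^b$ defined from $(T^b,C^b)$ as above.

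**Theorem 3.5.** *In this model, for every $\tau_0\ge0$ and $0<b_n=o(n)$, there are $(U_n^*,\tilde\Sigma_n)$ with $\sup_P\mathcal E_n(P)\le e^{-b_n}$ that satisfy parts 2 and 3 of Theorem 3.1. Theorem 3.4 also holds for every $\tau_0\ge0$. In it, $T^b,C^b,T,C$ are now independent exponentials under $P_*$, and $(\lambda_T,\lambda_C,\tau_0)$ is replaced by $(\lambda_{T^b},\lambda_{C^b},\tau_b)$.*

## 4. On the choice of weights

Since the joint law is available, one can use early and late weights together and let the data select among them. We apply the step-down maximum method (Romano and Wolf, 2005).

Let $t_r=U^*_{n,r}/(\tilde\Sigma_n)_{rr}^{1/2}$. For a set $J$ of coordinates, let $c(J)$ be the $(1-\alpha)$-quantile of the maximum over $J$ of the standardized coordinates of $N(0,\tilde\Sigma_n)$. Start with all coordinates in $J$. Remove those with $t_r>c(J)$, and repeat until no further coordinate is removed. Reject $H_b$ or $H_s$ if one of its coordinates was removed, and reject $H_0$ if any coordinate was removed.

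Thus $H_0$ is rejected exactly when at least one of $H_b,H_s$ is rejected. The procedure is therefore coherent and consonant.

**Corollary 4.1.** *Under Theorem 3.1, for all sample sizes, this test of $H_0$ rejects with probability exactly $\alpha$ at every null law. Its familywise error rate is at most $\alpha$ at every $P\in\mathcal P$. Under Theorems 3.3 and 3.5, both statements hold up to an additive error $e^{-b_n}$.*

## 5. Implementation

Exact normality requires randomization, because $H_0$ contains laws under which the data are constant. A valid nonrandomized test can nevertheless be derived.

Make the sample split at random. Let $\bar\phi$ be the conditional probability, given the data, that $Z_n^{\omega*}>\Phi^{-1}(1-\alpha')$. For fixed $\kappa\in(0,1)$, reject when $\bar\phi\ge1-\kappa$. By Markov's inequality, the null rejection probability is at most $\{\alpha'+\mathcal E_n(P)\}/(1-\kappa)$. At a nondegenerate regular null law, $\bar\phi$ differs from the indicator of rejection by the level-$\alpha'$ $\mathcal L$-test by $o_P(1)$. The two tests therefore agree asymptotically there and under contiguous alternatives.

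The tuning in Section 2 was chosen to simplify the proofs. Exactness in Theorem 3.1 holds for any fixed split sizes for which the construction is defined, and for any $\epsilon\in(0,1/4]$. Our proof of equivalence, however, uses a logarithmically decreasing $\epsilon$. We have run no simulations and make no claim about power at the sample sizes of actual trials.

## 6. Discussion

With an observed response and survival compared from time zero, unknown association and unequal censoring do not prevent exact joint normal inference with the first-order local power of the $\mathcal L$-class. With a later origin or a censored response, exactness is lost, and the attainable uniform errors are precisely the subexponential ones.

Two questions remain. We have not determined how small $U_n^*-U_n$ can be. Also, our equivalence result concerns the global null and contiguous alternatives. If one outcome has a fixed effect, the statistics for the other remain calibrated, but we do not claim that they keep their local power.

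## Supplementary Material: proofs

### A. The normal vector

**Lemma A.1.** *Let $0<\epsilon\le1/4$ and $|x_k|\le\rho$, and define $f_\nu$ as in Section 2.3.*

(a) *$f_\nu$ is a probability density.*

(b) *Suppose that the $x_k$ are independent with common mean $\vartheta$. If $g$ is bounded and measurable, and $g(z+t\vartheta)=g(z)$ for all $z,t$, then $E\int gf_\nu=\int g\varphi$.*

(c) *Put $L=192\,\epsilon^{-4-d/2}e^{6/\epsilon^3}$. If $\rho\le\epsilon/\{(d+1)L\}$, then $\nu$ is the first index satisfying (S1) or (S2). Moreover, $\epsilon\,\mathrm{Id}\preceq\Gamma_\nu\preceq\mathrm{Id}$ and $f_\nu\ge\lambda u_\nu$.*

*Proof.* (a) For $1\le k\le\nu$, condition (S3) fails at $k-1$. Hence $f_k\ge f_{k-1}-\rho|\nabla u_{k-1}|\ge0$. Each gradient in (4) integrates to zero.

(b) By continuity, (S3) can be checked at rational points, so $\nu$ is a stopping time. On $\{k\le\nu\}$, let $h_k$ be the gradient at $w=W_{k-1}$ of
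$$
w\mapsto\int g(z)\varphi_{\Gamma_{k-1}}(z-w)\,dz .
$$
Put $h_k=0$ otherwise. The vector $h_k$ is determined by $x_1,\dots,x_{k-1}$. It is bounded because $\Gamma_{k-1}\succeq2\epsilon\,\mathrm{Id}$ on $\{k\le\nu\}$. The invariance of $g$ gives $\vartheta\cdot h_k=0$. By (4),
$$
\int gf_\nu=\int g\varphi+\lambda\sum_{k\le B}x_k\cdot h_k,
$$
and every term of the sum has mean zero.

(c) We first prove a derivative bound. If $\epsilon\,\mathrm{Id}\preceq\Gamma\preceq(1-\epsilon)\mathrm{Id}$, $|w|\le2/\epsilon$, $|e|=1$ and $1\le j\le4$, then
$$
|(e\cdot\nabla)^j\varphi_\Gamma(z-w)|\le L\varphi(z). \tag{6}
$$
Put $v=\Gamma^{-1/2}(z-w)$. The first four Hermite polynomials are bounded in absolute value at $a$ by $3(1+a^2)^2$. Thus the left side of (6) is at most $3\epsilon^{-2}(1+|v|^2)^2\varphi_\Gamma(z-w)$. Also,
$$
|z|^2\le(1+2/\epsilon)|w|^2+(1+\epsilon/2)(1-\epsilon)|v|^2\le12\epsilon^{-3}+(1-\epsilon/2)|v|^2 .
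$$
Therefore $\varphi_\Gamma(z-w)/\varphi(z)\le\epsilon^{-d/2}e^{6/\epsilon^3}e^{-\epsilon|v|^2/4}$. Since $1+|v|^2\le(8/\epsilon)e^{\epsilon|v|^2/8}$, (6) follows.

Let $\nu'$ be the first index satisfying (S1) or (S2). For $1\le k\le\nu'$ and $s\in[0,1]$, set
$$
F(s)=\varphi_{\Gamma_{k-1}-s^2x_kx_k^\top}(z-W_{k-1}-sx_k),\qquad \partial=x_k\cdot\nabla_z .
$$
As $\rho\le\epsilon$, (6) applies to every $F(s)$. The heat equation gives $F'=-(\partial+s\partial^2)F$, and hence $F''=(2s\partial^3+s^2\partial^4)F$. Taylor's formula yields
$$
|u_k-u_{k-1}+x_k\cdot\nabla u_{k-1}|=\Big|\int_0^1(1-s)F''(s)\,ds\Big|\le L|x_k|^3\varphi .
$$
Because $\Gamma_{\nu'}\succeq\epsilon\,\mathrm{Id}$, taking traces gives $\sum_{k\le\nu'}|x_k|^2\le d$. We also have $\lambda u_0\le(1-\epsilon)\varphi$. Summing the last display, we obtain for every $k\le\nu'$
$$
f_k\ge\varphi+\lambda(u_k-u_0)-Ld\rho\,\varphi\ge\lambda u_k+(\epsilon-Ld\rho)\varphi\ge\lambda u_k+L\rho\,\varphi\ge\lambda u_k+\rho|\nabla u_k| .
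$$
So (S3) does not occur up to $\nu'$, and all the assertions follow. ∎

**Lemma A.2.** *For each $n$, let $D_1,\dots,D_{B+B_0}$ be i.i.d. with mean $\vartheta_n$ and $|D_k|\le\gamma=O(n^{-1/8}\log n)$. Suppose that $\Sigma_n=B\operatorname{Cov}(D_1)$ is bounded. Apply Section 2.3.*

(a) *$\tilde\Sigma_n=\Sigma_n+\epsilon^{1/2}\mathrm{Id}+o_P(\epsilon)$.*

(b) *If $\vartheta_n=0$, then $U_n^*-\sum_{k\le B}D_k\to0$ in probability.*

(c) *If $B\vartheta_n/c_n\to\mu$ and $\mu_r>0$, then $U^*_{n,r}\to+\infty$ in probability.*

*Proof.* The matrix $\tilde\Sigma_n-\epsilon^{1/2}\mathrm{Id}$ is unbiased for $\Sigma_n$. Its entries have variance
$$
O\big(B^2E|D_1-\vartheta_n|^4/B_0\big)=O(\gamma^2/\eta)=o(\epsilon^2).
$$
This proves (a).

Our choice of $\epsilon$ gives $L=n^{o(1)}$, so Lemma A.1(c) applies for large $n$. Given the $D_k$, the law of $U_n^*$ is then a mixture which gives weight $\lambda\to1$ to
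$$
N\Big(\sum_{k\le\nu}D_k,\ (1-\epsilon)\tilde\Sigma_n-\sum_{k\le\nu}D_kD_k^\top\Big). \tag{7}
$$

(b) Chebyshev's inequality gives $\sum_{k\le B}D_kD_k^\top=\Sigma_n+O_P(\gamma)$. By (a),
$$
(1-3\epsilon)\tilde\Sigma_n-\sum_{k\le B}D_kD_k^\top=\epsilon^{1/2}\mathrm{Id}+O_P(\epsilon).
$$
Thus $\Gamma_k\succeq\Gamma_B\succeq2\epsilon\,\mathrm{Id}$ for all $k\le B$, with probability tending to one. Kolmogorov's inequality gives $\max_k|W_k|=O_P(\epsilon^{-1/4})=o_P(1/\epsilon)$. Hence $P(\nu=B)\to1$. On this event the covariance in (7) tends to zero in probability, which proves (b).

(c) Fix $M>0$ and let $k_0=\lceil M/|\vartheta_n|\rceil$. Since $|\vartheta_n|\le\gamma\to0$ and $|\vartheta_n|\asymp c_n/B$, we have $k_0/B=O(n^{-1/2})$. Moreover,
$$
E\sum_{k\le k_0}|D_k|^2=\frac{k_0}{B}\operatorname{tr}\Sigma_n+k_0|\vartheta_n|^2=O(n^{-1/2}+\gamma)=o(\epsilon^{1/2}).
$$
It follows that $\sum_{k\le k_0}|x_k|^2\to0$ in probability. Kolmogorov's inequality again gives $\max_{k\le k_0}|W_k|=O_P(\epsilon^{-1/4})$. Therefore $P(\nu\ge k_0)\to1$. As $M$ was arbitrary, $\nu|\vartheta_n|\to\infty$ in probability.

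Optional stopping gives $E|\sum_{k\le\nu}(D_k-\vartheta_n)|^2\le\operatorname{tr}\Sigma_n$. By (7), $U_n^*=\nu\vartheta_n+O_P(1)$. Since $\vartheta_n/|\vartheta_n|\to\mu/|\mu|$, (c) follows. ∎

### B. The contrasts

Consider one sample of size $m$ with $y(\tau)>0$, and drop the group index. Let $V$ be its largest observed time. Write $\bar M=\sum_jM_j$, $\hat y=\bar Y/m$ and $J=\mathbf 1\{\bar Y>0\}$.

We use two standard facts, both valid with ties (Fleming and Harrington, 1991, Chapters 2–3). First, $\bar M$ has predictable variation $\int\bar Y(1-\Delta\Lambda)\,d\Lambda$. Second, for $t<\tau$,
$$
S^\dagger(t):=\frac{\hat S(t)S(t)}{S(t\wedge V)}=S(t)-S(t)\int_{[0,t]}\frac{\hat S(u-)}{S(u)}\frac{J(u)}{\bar Y(u)}\,d\bar M(u). \tag{8}
$$
Both $S^\dagger$ and $\hat S$ lie in $[0,1]$. They coincide on $[0,\tau)$ unless $V<\tau$, an event of probability $\{1-y(\tau)\}^m$.

For integers $Y\ge1$ we have $Y^{-2}\le6/\{(Y+1)(Y+2)\}$. Taking binomial expectations gives
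$$
E\{J(u)/\hat y(u)^2\}\le6/y(\tau)^2,\qquad u<\tau. \tag{9}
$$
Also, $S(\tau-)>0$ and $\Lambda(\tau-)<\infty$. Thus (8), (9) and Doob's inequality give
$$
\sup_{t<\tau}|\hat S(t)-S(t)|=O_P(m^{-1/2}). \tag{10}
$$

**Lemma B.1.** *Let $\check S$ be completed from an independent infinite reserve, and let $\bar\zeta$ be the sample mean of the $\zeta_j$. Then $E\check S(t)=S(t)$ for $t<\tau$, $\sup_{t<\tau}E\zeta_1(t)^2<\infty$, and*
$$
\sup_{t<\tau}m\,E\{\check S(t)-S(t)-\bar\zeta(t)\}^2\to0 .
$$
*The same limit holds with $\hat S$ in place of $\check S$.*

*Proof.* Fix $t<\tau$, and put $h(v)=S(t\vee v)/S(v)$ for $v<\tau$. For a new subject, independent censoring gives
$$
P(T>t\mid R>v)=h(v),\qquad P(T>t\mid R=c,\delta=0)=h(c)\quad(c<\tau).
$$
If the subject stops the reading rule, then $\mathbf 1\{T>t\}=\mathbf 1\{T^*>t\}$.

Consider the process that equals $h$ of the current threshold before stopping and $\mathbf 1\{T^*>t\}$ afterwards. By these identities it is a bounded martingale. It stops almost surely because $y(\tau)>0$. Hence $P(T^*>t\mid\text{block})=h(V)$ on $\{V<\tau\}$. In all cases, therefore, $E\{\check S(t)\mid\text{block}\}=S^\dagger(t)$. This has mean $S(t)$ by (8).

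The martingale isometry and $S(t)\le S(u)$ for $u\le t$ give $E\zeta_1(t)^2\le\Lambda(\tau-)/y(\tau)$ and
$$
mE\{S^\dagger(t)-S(t)-\bar\zeta(t)\}^2\le\int_{[0,\tau)}E\left[\Big(\frac{\hat S(u-)J(u)}{\hat y(u)}-\frac{S(u-)}{y(u)}\Big)^2\hat y(u)\right]d\Lambda(u).
$$
For each $u$, the variable in square brackets tends to zero in probability. It is at most $2J/\hat y+2/y(\tau)^2$, so by (9) it is bounded in $L^2$, uniformly in $u$ and $m$. Uniform integrability and dominated convergence show that the integral tends to zero.

Finally, $\check S$, $\hat S$ and $S^\dagger$ lie in $[0,1]$ and agree outside an event of probability $o(1/m)$. ∎

Let $\bar\psi_i$ be the mean of $\psi_{ij}$ over group $i$. Under a regular null law, (10) allows us to replace $\hat Q_r$ by $Q_r$ in $U_n$. Lemma B.1 and Minkowski's inequality then give
$$
U_n=c_n(\bar\psi_1-\bar\psi_0)+o_P(1). \tag{11}
$$

In the next lemma, the contrasts (3) are computed with infinite reserves, assuming $y^{(i)}(\tau)>0$. The segments are then i.i.d. For both types of contrast, the $D_k$ are thus i.i.d. given the pilots. Write $\tilde E$ for expectation given the pilots, and put $\vartheta_n=\tilde ED_1$ and $\Sigma_n=B\operatorname{Cov}(D_1\mid\text{pilots})$.

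**Lemma B.2.**

(a) *$(\vartheta_n)_I=0$. For the contrasts (2), this holds at every $P\in\mathcal P$.*

(b) *If $P$ is regular, then $B\vartheta_n/c_n\to\mu$ in probability. Moreover, $\|\Sigma_n\|\le C(1+\sum_r\|\tilde Q_r\|_1^2)$ for a constant $C$ and all large $n$.*

(c) *If $P$ is regular and satisfies $H_0$, then $\Sigma_n\to\Sigma$ and $\sum_{k\le B}D_k-U_n\to0$ in probability.*

*Proof.* Let $\bar\psi_{i,k}$ be the mean of $\psi_{ij}$ over block $k$, and put $D_k^\circ=(c_n/B)(\bar\psi_{1,k}-\bar\psi_{0,k})$. Note that $m^{(i)}\to\infty$ and $Bm^{(i)}/n^{(i)}\to1$. We prove (a) and (b) coordinatewise, together with
$$
B\,\tilde E|D_1-D_1^\circ|^2\to0\quad\text{in probability under a regular null law}. \tag{12}
$$
All three are immediate for the binary coordinate.

For the contrasts (3), Lemma B.1 gives $\tilde EA_{r1}=\int\tilde Q_r(S^{(1)}-S^{(0)})\,dt$. It also gives a conditional variance at most $C\|\tilde Q_r\|_1^2\sum_i1/m^{(i)}$. This proves (a) and (b). Under $H_s$,
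$$
A_{r1}-\int Q_r(\bar\zeta^{(1)}-\bar\zeta^{(0)})=\int\tilde Q_r(e^{(1)}-e^{(0)})+\int(\tilde Q_r-Q_r)(\bar\zeta^{(1)}-\bar\zeta^{(0)}),
$$
where $e^{(i)}=\check S_1^{(i)}-S^{(i)}-\bar\zeta^{(i)}$. Lemma B.1 and Minkowski's inequality give (12).

For the contrasts (2), omit the block index and write
$$
A_r=\int_{[0,\tau)}\tilde K_rJ\Big(\frac{d\bar M^{(0)}}{\bar Y^{(0)}}-\frac{d\bar M^{(1)}}{\bar Y^{(1)}}\Big)+\int_{[0,\tau)}\tilde K_rJ\,d(\Lambda^{(0)}-\Lambda^{(1)}). \tag{13}
$$
Given the pilots, the two counting-process integrals in (2) are bounded and have nonnegative predictable integrands. Each therefore has the same finite expectation as its compensator. So the first term of (13) has mean zero, without any positivity assumption. The second term vanishes under $H_s$. This proves (a).

Now let $P$ be regular. By (10), $\tilde K_r$ converges uniformly on $[0,\tau)$, in probability, to
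$$
K_r(t)=\frac{S^{(0)}(t-)}{S^{(1)}(t)}\int_t^\tau Q_rS^{(1)}\,du .
$$
Duhamel's identity states that
$$
S^{(1)}(u)-S^{(0)}(u)=S^{(1)}(u)\int_{[0,u]}\frac{S^{(0)}(t-)}{S^{(1)}(t)}\,d(\Lambda^{(0)}-\Lambda^{(1)})(t).
$$
With Fubini's theorem, it gives $\int K_r\,d(\Lambda^{(0)}-\Lambda^{(1)})=\int Q_r(S^{(1)}-S^{(0)})\,du$.

The second term of (13) is bounded by $C\|\tilde Q_r\|_1$, and $J\equiv1$ on $[0,\tau)$ except with probability exponentially small in $\min_im^{(i)}$. By (9), the first term has conditional variance at most $C\|\tilde Q_r\|_1^2\sum_i1/m^{(i)}$. These facts prove (b).

Under $H_s$, we have $\int Q_r\zeta_{ij}\,dt=-\int K_r\,dM_{ij}/y^{(i)}$. The conditional mean squared error of linearizing the group-$i$ term of (13), multiplied by $m^{(i)}$, is therefore at most
$$
2\|\tilde K_r-K_r\|_\infty^2\int E\frac{J}{\hat y^{(i)}}\,d\Lambda^{(i)}+2\|K_r\|_\infty^2\int E\Big[\Big(\frac J{\hat y^{(i)}}-\frac1{y^{(i)}}\Big)^2\hat y^{(i)}\Big]d\Lambda^{(i)} .
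$$
This tends to zero in probability, by the argument of Lemma B.1. Thus (12) holds.

It remains to prove (c). We have
$$
B\operatorname{Cov}(D_1^\circ)=\sum_i\frac{c_n^2}{Bm^{(i)}}\operatorname{Cov}(\psi_{i1})\to\Sigma,
$$
so (12) gives $\Sigma_n\to\Sigma$. The differences $D_k-D_k^\circ$ are conditionally independent and centered, so their sum is $o_P(1)$ by (12). Replacing the mean of $\psi_{ij}$ over the first $B$ blocks by $\bar\psi_i$ causes a mean squared error
$$
E|\psi_{i1}|^2\Big(\frac1{Bm^{(i)}}-\frac1{n^{(i)}}\Big)=o(1/n).
$$
Together with (11), this proves (c). ∎

### C. The distributional results

**Proof of Theorem 3.1.** Part 1 is clear for the default output. Otherwise, condition on the pilots and the last $B_0$ pairs of blocks. This fixes $\tilde\Sigma_n$ and $\rho$, and leaves $x_1,\dots,x_B$ i.i.d. with mean $\tilde\Sigma_n^{-1/2}\vartheta_n$.

By Lemma B.2(a), every bounded measurable function of $(\tilde\Sigma_n^{1/2}z)_I$ is invariant under translation of $z$ along this mean. Lemma A.1(b) gives part 1.

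For parts 2 and 3, note that $c_n/B\le n^{-1/8}$. Every subsequence has a further subsequence along which the convergences in probability of the pilot quantities hold almost surely. These quantities are $\|\tilde Q_r\|_1$, $B\vartheta_n/c_n$ and, under $H_0$, $\Sigma_n$.

Along such a subsequence, Lemma A.2 applies conditionally on the pilots. Bounded convergence removes the conditioning. With Lemma B.2, this proves part 3 and proves part 2 under $P$. Contiguity transfers convergence in probability to the local alternatives. ∎

**Proof of Corollary 3.2.** Given $\tilde\Sigma_n$, the statistic is a linear form in $U_n^*$ with unit variance under $N(0,\tilde\Sigma_n)$. Exactness follows from part 1 of the theorem. Equivalence follows from part 2 and continuity.

Under the stated alternatives, each coordinate either satisfies its null hypothesis or has a positive entry in $\mu$. For survival, this uses right continuity and $Q_1>0$. Each standardized coordinate is thus either $O_P(1)$ or tends to $+\infty$, and at least one does the latter. The outer denominator in (1) is at most one. ∎

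**Proof of Theorem 3.3.** We have $B+B_0=o(\eta\ell)$, $\eta^2\ell\asymp\eta^3n\to\infty$ and $\eta^3n/b_n\to\infty$. Hence (5) holds eventually. When (5) fails, $\mathcal E_n=0$, so assume that it holds.

Suppose first that $y^{(i)}(\tau)<\eta$ for some $i$. By Hoeffding's inequality, the pilot requirement is met with probability at most $e^{-2\eta^2\ell}$. Outside this event the output is the default one. Thus $\mathcal E_n(P)\le e^{-2\eta^2\ell}$.

Suppose instead that $y^{(i)}(\tau)\ge\eta$ for both groups. Extend the reserves to infinite i.i.d. sequences, and keep the pilot requirement. The proof of Theorem 3.1(1) shows that this ideal procedure has error zero.

The actual and ideal outputs can be coupled to agree unless a reserve contains fewer than $B+B_0\le\eta\ell/2$ subjects with $R\ge\tau$. By Hoeffding's inequality, this has probability at most $2e^{-\eta^2\ell/2}$. Applying the coupling to each of the two laws that define $\mathcal E_n$ gives
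$$
\mathcal E_n(P)\le4e^{-\eta^2\ell/2}\le e^{-b_n}.
$$

At a regular law, the pilot and reserve requirements are met with probability tending to one. The proofs of parts 2 and 3 therefore carry over. ∎

**Proof of Corollary 4.1.** Suppose that $I$ is nonempty. Just before the first removal of a coordinate in $I$, the current set $J$ contains $I$. A false rejection therefore implies
$$
\max_{r\in I}t_r>c(J)\ge c(I).
$$
The probability that $\max_{r\in I}t_r>c(I)$ is within $\mathcal E_n(P)$ of $\alpha$. Under $H_0$, this is exactly the event of global rejection. ∎

### D. The lower bound

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let an entire function have modulus at most $M_1$ on a segment inside a disc and at most $M_2$ on the boundary circle. At any point of the open disc off the segment, its modulus is at most $M_1^\varkappa M_2^{1-\varkappa}$. Here $\varkappa\in(0,1)$ is the harmonic measure of the segment at that point.

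**Proof of Theorem 3.4.** Put
$$
w_*=(\lambda_T+\lambda_C)\tau_0,\qquad y_*=e^{-w_*},\qquad \theta_*=\lambda_T/(\lambda_T+\lambda_C).
$$
Constants $C$ below do not depend on $n$.

*Step 1: a polynomial power function.* We use a proportional-censoring family, as in Koziol and Green (1976). For $y,\theta\in(0,1)$ and $t\le\tau_0$, let
$$
G_y(t)=1-(1-y)\frac{1-e^{-(\lambda_T+\lambda_C)t}}{1-y_*}.
$$
Give $T$ and $C$ the survival functions $G_y^\theta$ and $G_y^{1-\theta}$ on $[0,\tau_0]$, and the hazards $\lambda_T$ and $\lambda_C$ afterwards. Keep $X,T,C$ independent, with $X\sim\mathrm{Bernoulli}(1/2)$. The parameter $(y_*,\theta_*)$ gives $P_*$.

Each subject is of one of three types: observed event by $\tau_0$, censoring by $\tau_0$, or $R>\tau_0$. Their probabilities are
$$
\theta(1-y),\qquad(1-\theta)(1-y),\qquad y. \tag{14}
$$
Given the type, the law of the observation does not depend on $(y,\theta)$.

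Give group 0 the parameter $(y_0,\theta_*)$ and group 1 the parameter $(y_1,\theta)$. Set
$$
\beta_n(y_0,y_1,\theta)=P(V_n>z)-\{1-\Phi(z)\}.
$$
Conditioning on all the types shows that $\beta_n$ is a sum, over assignments of types, of products of $n$ factors from (14). Each product has a fixed coefficient in $[-1,1]$. Since $S(\tau_0)=y^\theta$, the hypothesis $H_0$ holds whenever $y_0^{\theta_*}=y_1^\theta$.

Define two polynomials and an entire function:
$$
F_{1,n}(y)=y\,\partial_2\beta_n(y,y,\theta_*),\qquad F_{2,n}(y)=\theta_*\,\partial_3\beta_n(y,y,\theta_*),
$$
$$
\Psi_n(w)=wF_{1,n}(e^{-w})+F_{2,n}(e^{-w}).
$$
Periodicity of the exponential gives
$$
\Psi_n(w_*+2\pi\mathrm i)-\Psi_n(w_*)=2\pi\mathrm i\,F_{1,n}(y_*). \tag{15}
$$

*Step 2: the right side of (15) is large.* Let $\chi_j=\mathbf 1\{R_{1j}>\tau_0\}$. Differentiating (14) gives
$$
F_{1,n}(y_*)=\frac1{1-y_*}E_{P_*}\Big[\mathbf 1\{V_n>z\}\sum_j(\chi_j-y_*)\Big].
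$$
On $\{\chi_j=1\}$, we have $dM_{1j}=-d\Lambda^{(1)}$ up to $\tau_0$. Later increments have conditional mean zero. Hence, for $\tau_0\le t<\tau$,
$$
E_{P_*}\{\zeta_{1j}(t)\chi_j\}=y_*S^{(1)}(t)\int_0^{\tau_0}\frac{d\Lambda^{(1)}(u)}{y^{(1)}(u)}>0 .
$$
The response is independent of $\chi_j$, and $\int Q_1>0$. By (11) and the central limit theorem, $\big(V_n,n^{-1/2}\sum_j(\chi_j-y_*)\big)$ converges to a centered normal pair. Its first component has variance one, and its covariance $c$ is nonzero.

The second component is bounded in $L^2$, so expectations converge:
$$
n^{-1/2}F_{1,n}(y_*)\to c\,\Phi'(z)/(1-y_*)\ne0. \tag{16}
$$

*Step 3: $\Psi_n$ is small on a real segment.* For $w\in[w_*,w_*+1]$ and $s\in[0,1]$, let
$$
g(s)=\beta_n\big(e^{-w},e^{-w(1+s)},\theta_*/(1+s)\big).
$$
This path lies in $H_0$, so $|g|\le\Delta_n$. Also, $g'(0)=-\Psi_n(w)$.

The probabilities (14) have bounded first and second derivatives along the path. Differentiating the products twice therefore gives $|g''|\le Cn^2$. Taylor's formula at $s=\Delta_n^{1/2}$ yields
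$$
|\Psi_n(w)|\le Cn^2\Delta_n^{1/2},\qquad w\in[w_*,w_*+1]. \tag{17}
$$
If $\Delta_n=0$, then $g\equiv0$ and (17) still holds.

*Step 4: continuation.* For complex $y$ and $\theta=\theta_*$, the moduli of the quantities (14) sum to at most $1+2|y|$. Differentiating the products once gives
$$
|F_{1,n}(y)|,\ |F_{2,n}(y)|\le2n(1+2|y|)^n .
$$
On the disc $|w-w_*|\le7$, we have $|e^{-w}|\le e^7y_*$. Hence $|\Psi_n(w)|\le Cn\exp(2e^7y_*n)$ there.

Apply the two-constants theorem to this disc, the segment in (17), and the point $w_*+2\pi\mathrm i$. By translation invariance, $\varkappa$ is an absolute constant. With (15), (17) and $\Delta_n\le1$, we obtain
$$
|F_{1,n}(y_*)|\le Cn^2\Delta_n^{\varkappa/2}\exp(2e^7y_*n).
$$
Comparison with (16) proves the bound with $C_0=4e^7/\varkappa$. Letting $\lambda_C\to\infty$ proves the last assertion. ∎

**Proof of Theorem 3.5.** In each group, set aside a second reserve of size $\ell^{(i)}$ for the response times, replacing $2\ell^{(i)}$ by $3\ell^{(i)}$ in $m^{(i)}$. Impose the pilot and reserve requirements also on the event $\{T^b\wedge C^b\ge\tau_b\}$. Use the contrasts (3). Replace $\bar X_k^{(i)}$ by $1-\check S_{b,k}^{(i)}(\tau_b-)$, where the completion has horizon $\tau_b$.

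Lemma B.1 passes to the left limit at $\tau_b$, by bounded convergence and Fatou's lemma. The new block estimator thus lies in $[0,1]$, is unbiased for $p^{(i)}$ with an infinite reserve, and has the required mean-square expansion. So (11) and Lemma B.2 remain valid.

There are now four reserves. The proof of Theorem 3.3 applies with 8 in place of 4 in (5).

For the lower bound, apply Step 1 to $(T^b,C^b)$ on $[0,\tau_b]$, and keep $(T,C)$ independent with its law fixed. The null relation is again $y_0^{\theta_*}=y_1^\theta$. In Step 2, take $\chi_j=\mathbf 1\{T^b_{1j}\wedge C^b_{1j}>\tau_b\}$.

The survival coordinate of $\psi_{1j}$ is independent of $\chi_j$. The binary coordinate has mean zero and equals a strictly negative constant on $\{\chi_j=1\}$. Thus $c\ne0$ in (16), and Steps 3 and 4 are unchanged. ∎
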